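# Anchored Block Watermarking: The Optimal Text Length under Random Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many tokens are needed to detect a distortion-free watermark when the detector does not know the language model and each token is rewritten with probability $\gamma$. For i.i.d. next-token distributions we determine this number up to universal constant factors, by an explicit formula that holds instance by instance. The lower bound covers every watermark, including those with unlimited lookahead and computation. A simple scheme, 'anchored block watermarking' (ABW), attains it whenever the editor's most likely token agrees with the model's, as it does for uniform substitution and for resampling from the model. At low per-token entropy $h$ and false positive rate $\alpha$, the worst-case length is of order $\log(1/\alpha)\big(1/(\rho h)+\gamma/(\rho h)^2\big)$, where $\rho=1-\gamma$. The familiar $1/h^2$ rate is therefore unavoidable at a constant edit rate, and can be improved when edits are rare. We extend the upper bound to autoregressive models using greedy rollouts.

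## 1 Introduction

A watermark for a language model correlates the sampled text with a secret key, so that anyone holding the key can recognize the text later [1, 5, 14, 15]. Ideally it leaves the distribution of the text unchanged, can be detected without the model or the prompt, and survives editing. The Gumbel watermark of Aaronson [1] is the standard example. At per-token entropy $h$ it is detected after order $1/h^2$ tokens, and the same rate appears in [5], although roughly $1/h$ tokens suffice for unedited text from a fixed token distribution [12]. Lattimore [16] proved nearly matching instance-dependent bounds for unedited text, and Li et al. [17] found the detection boundary of the Gumbel watermark under random edits.

These results leave open what the best watermark can do. The lower bound in [17] concerns one particular sampler. The lower bound for model-agnostic detection in [16] and the capacity formula in [11] concern samplers that see one next-token distribution at a time. A sampler can also look ahead and score whole passages [3, 10], or embed an error-correcting code [4, 19]. Long passages pool the scarce randomness of low-entropy text, but they are more easily destroyed by an edit. To our knowledge the outcome of this tradeoff was not known, even for a text in which a few tokens are fair coin flips and the rest are deterministic.

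Here we resolve the tradeoff up to universal constants. The answer is governed by the probability $\theta$ that an edited token differs from its most likely value. Looking ahead by about $1/\theta$ tokens is enough, and no further lookahead, coding or computation gains more than a constant factor.

### 1.1 Contributions

1. We prove an instance-dependent lower bound on the text length that holds for every distortion-free watermark and every memoryless editor of the form described below.
2. We introduce *anchored block watermarking* (ABW) and show that it matches this bound for all aligned editors. The constants do not depend on the vocabulary, the token distributions, the edit rate or the false positive rate.
3. We deduce the worst-case length at a given entropy, the length needed to carry a message, and a detection boundary that lies strictly beyond the one known for the Gumbel watermark.
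4. We extend ABW to models whose next-token distributions depend on the text generated so far.

### 1.2 Preliminaries

Let $\mathcal V$ be a vocabulary of $V\ge2$ tokens. Position $t$ carries two distributions on $\mathcal V$, the model's $P_t$ and the editor's $R_t$. We describe such a pair by $\omega=(p,r,\sigma)$, where $\sigma_1,\dots,\sigma_V$ lists the vocabulary and
$$P(\sigma_i)=p_i,\qquad R(\sigma_i)=r_i,\qquad p_1\ge\dots\ge p_V .$$
We call $(p,r)$ the *shape* and $\sigma$ the *labeling*. Until Section 4, $\omega_1,\dots,\omega_n$ are i.i.d., the shape has an arbitrary law $\mu$, and the labeling is uniform and independent of the shape. This is the symmetric model of [16] with an editor added. The random labeling expresses the detector's ignorance of the model.

A *watermark* has three parts, all of which may depend on $\mu$ and on the edit rate:

- a random key $\zeta$, independent of $\omega_{1:n}$;
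- a randomized sampler that sees $\zeta$ and all of $\omega_{1:n}$ and outputs $X\in\mathcal V^n$;
- a detector $\varphi(\zeta,y)\in\{0,1\}$.

It is *distortion-free* if $X$ has law $P_1\otimes\dots\otimes P_n$ given $\omega_{1:n}$. It has *level* $\alpha$ if $\mathbb P(\varphi(\zeta,y)=1)\le\alpha$ for every fixed text $y$.

Fix an edit rate $\gamma\in[0,1)$ and put $\rho=1-\gamma$. Independently at each position, the editor sets $Y_t=X_t$ with probability $\rho$ and otherwise draws $Y_t$ from $R_t$. The *power* is $\mathbb P(\varphi(\zeta,Y)=1)$. We write $n^\star$ for the least $n$ at which some distortion-free watermark of level $\alpha$ has power at least $1/2$.

The editor is *aligned* if $r_1=\max_jr_j$ almost surely. Examples are uniform substitution, resampling from the model at any temperature, and mixtures of these.

Throughout, $\alpha\le1/8$ and $L=\log(1/\alpha)$. We assume $\epsilon:=\mathbb E(1-p_1)>0$, since otherwise the text cannot depend on the key. Unmarked integrals are over $[0,1]$, and $\operatorname{avg}$ is the uniform average of a function on a finite set.

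## 2 The optimal length and a blockwise approach

Let $q=\rho p+\gamma r$ be the law of the rank of an edited token, and define
$$m(u)=\mathbb E\,\#\{i\ge2:p_i\ge u\},\qquad \theta=\mathbb E\big(1-\max_jq_j\big).$$
Thus $m(u)$ counts the alternatives to the top token that have probability at least $u$. We shall show that $n^\star$ is of order $L/D$, where
$$D=\int\rho\,m(u)\,\min\Big\{L,\ \log\Big(1+\frac{\rho\,m(u)}{\theta}\Big)\Big\}\,du. \tag{1}$$

It is convenient to write
$$w=\rho m/\theta,\qquad \psi(x)=x\min\{L,\log(1+x)\},\qquad J(v)=\int\psi(v(u))\,du,$$
so that $D=\theta J(w)$. The function $w$ is nonincreasing and vanishes on $(1/2,1]$. Since $\max_jq_j\le\rho p_1+\gamma$, we have $\theta\ge\rho\epsilon$. Together with $\int m=\epsilon$ this gives
$$\int w=\rho\epsilon/\theta\le1,\qquad D\le\theta L. \tag{2}$$
All proofs are in the appendix.

### 2.1 Pricing the choice of a token

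A sampler that sees the whole text can make its choices depend on the key in complicated ways. It cannot change how often each token is chosen. We therefore charge each token a price that depends on its probability, and then let the sampler choose freely. Bounding the mean of a selected variable by such a price for each index, under arbitrary dependence, is a technique of O'Donoghue and Lattimore [20, Lemma 2]; see also [21]. Our prices are
$$c_\omega(\sigma_1)=0,\qquad c_\omega(\sigma_i)=\rho\min\{L,\ 2\log(1+8w(p_i))\}\quad(i\ge2).$$

For a score $g:\mathcal V\to\mathbb R$, the expected score of token $x$ after editing and the best score net of price are
$$T_\omega g(x)=\rho g(x)+\gamma\sum_yR(y)g(y),\qquad M_\omega g=\max_x\{T_\omega g(x)-c_\omega(x)\}.$$

**Lemma 1.** *We have $\mathbb E\sum_xP(x)c_\omega(x)\le16D$. Moreover, for every $g:\mathcal V\to[0,L]$,*
$$\mathbb E\exp(M_\omega g)\le e^{D/2}\operatorname{avg}e^g .$$

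Editing averages the score, which lowers its exponential moment by a variance term. The prices are just high enough that the gain from choosing a token is bounded by a term of the same form.

### 2.2 A lower bound for all watermarks

Lemma 1 extends to scores of the whole text, with no additive structure required. For $g:\mathcal V^n\to\mathbb R$ let
$$T^ng(x)=\mathbb E[g(Y)\mid X=x,\omega_{1:n}],\qquad M^ng=\max_{x\in\mathcal V^n}\Big\{T^ng(x)-\sum_{t=1}^nc_{\omega_t}(x_t)\Big\}.$$

**Lemma 2.** *For every $g:\mathcal V^n\to[0,L]$ we have $\mathbb E\exp(M^ng)\le e^{nD/2}\operatorname{avg}e^g$.*

The maximum is taken after all $n$ distributions are revealed, so it accounts for any amount of lookahead. Taking $g$ to be a multiple of the detector gives the lower bound.

**Theorem 1.** *For any editor, aligned or not, every distortion-free watermark of level $\alpha$ on $n$ tokens has power at most $(\log2+17nD)/L$.*

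Distortion-freeness is used only to evaluate the expected price. If the sampler merely satisfies $\mathbb P(X_t=x\mid\omega_t)\le\Lambda P_t(x)$ for some $\Lambda\ge1$, the same proof gives the bound with $17\Lambda$ in place of $17$. This covers, for example, the soft green-list watermark [14].

### 2.3 Anchored block watermarking

Given a distribution $P$ and independent uniform variables $(U_x)_{x\in\mathcal V}$, define
$$\operatorname{race}(P,U)=\operatorname*{argmin}_{x:P(x)>0}\frac{-\log(1-U_x)}{P(x)} .$$
This is the Gumbel rule of [1], and its output has law $P$.

Split the text into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell$. Any leftover tokens are sampled in the ordinary way. The key consists of independent uniform variables $K_j(y)$, one for each block index $j$ and each string $y\in\mathcal V^\ell$. As usual, this idealizes a keyed hash function.

The *anchor* of a block is the string $z$ of its top tokens. For a position $t$ in the block and a rank $i\ge2$, let $z^{t,i}$ be $z$ with its $t$th token replaced by the token of rank $i$. In ABW each alternative token competes using the key entry of the block it would produce if it were the only departure from the anchor.

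> **Algorithm 1: ABW sampler for block $j$**
>
> **for** position $t=1,\dots,\ell$ of the block **do**
> - draw $U_{z_t}$ uniformly, independently of the key
> - for $i\ge2$, give the token $x$ of rank $i$ the value $U_x=K_j(z^{t,i})$
> - output $X_t=\operatorname{race}(P_t,U)$

> **Algorithm 2: ABW detector**
>
> - compute the *pivots* $U_j=K_j(j\text{th block of }Y)$ for $j=1,\dots,N$
> - set $B=\lceil\log_2(N/\alpha)\rceil$, $I_k=(2^{-k-1},2^{-k}]$ for $1\le k<B$, and $I_B=[0,2^{-B}]$
> - let $N_k$ be the number of pivots in $I_k$, and let $\bar N_k=N|I_k|$
> - compute $\Gamma=\sum_{k:N_k>\bar N_k}\big(N_k\log(N_k/\bar N_k)-N_k+\bar N_k\big)$
> - report a watermark if $\Gamma\ge2L+2B\log2$

The strings $z^{t,i}$ are distinct, so every race uses fresh uniform variables and the sampler is exactly distortion-free. It reads fewer than $V$ key entries per token. For a fixed text the pivots are independent and uniform. For watermarked text they are biased toward zero, in the following sense.

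**Definition 1.** A nonincreasing function $v:[0,1]\to[0,\infty)$ that vanishes on $(1/2,1]$ is a *signal* for $U_1,\dots,U_N$ if, for all $j$ and all $u\le1/2$,
$$\mathbb P(U_j\le u\mid U_1,\dots,U_{j-1})\ge u+\int_0^uv .$$

**Lemma 3.** *If the editor is aligned and $\ell\le\lceil1/(4\theta)\rceil$, then $\ell\theta w/8$ is a signal for the pivots of the edited text.*

The signal grows linearly in $\ell$, because any position in the block can supply the departure from the anchor. Beyond $\ell\approx1/\theta$ an edited block typically contains several departures, and the signal is lost.

### 2.4 Detection analysis

We first give a guarantee for an arbitrary signal.

**Lemma 4.** *Let $v$ be a signal for $U_1,\dots,U_N$, let $\beta\in(0,1/2]$, and put $s=\min\{L,\log(1+v)\}$.*

*(a) Suppose $NJ(v)\ge16L\log(1/\beta)$. The event $\sum_j\big(s(U_j)-\int s\big)\ge NJ(v)/2$ has probability at least $1-\beta$. For independent uniform pivots it has probability at most $\alpha$.*

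*(b) Algorithm 2 has level $\alpha$. It reports a watermark with probability at least $1-\beta$ if $NJ(v)\ge120L\log(1/\beta)+32\log N$.*

**Theorem 2.** *Let the editor be aligned, let $\beta\in(0,1/2]$, and run Algorithm 1 with $\ell\le\lceil1/(4\theta)\rceil$.*

*(a) Some detector of level $\alpha$ has power at least $1-\beta$ if*
$$n\ge\frac{2^{11}L\log(1/\beta)}{\ell\theta D}.$$

*(b) Algorithm 2 has power at least $1-\beta$ if*
$$n\ge\frac{2^{14}\big(L\log(1/\beta)+\log n\big)}{\ell\theta D}.$$

The detector in (a) depends on the instance. Algorithm 2 needs only the key, $\ell$ and $\alpha$, and its guarantee is of the same order whenever $\alpha\le1/n$. Choosing $\ell=\lceil1/(4\theta)\rceil$ and comparing with Theorem 1 gives our main result.

**Theorem 3.** *For every vocabulary, every shape law with an aligned editor, every $\gamma\in[0,1)$ and every $\alpha\le1/8$,*
$$\frac1{102}\,\frac LD\ \le\ n^\star\ \le\ 6000\,\frac LD .$$

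We have not tried to optimize the constants.

## 3 Connections and interpretations

**Entropy.** Let $h=\mathbb E\sum_ip_i\min\{L,\log(1/p_i)\}$ be the per-token entropy, with the contribution of any one token capped at $L$.

**Corollary 1.** *For every aligned editor,*
$$n^\star=O\Big(\frac L{\rho h}+\frac{\gamma L}{(\rho h)^2}\Big).$$
*For every $h\in(0,\log2]$, $V$ and $\gamma$, there is an instance with uniform substitution on which $n^\star$ is of exactly this order. The implied constants are universal.*

Equivalently, the total entropy $nh$ that is needed in the worst case is of order $(L+\sqrt{\gamma nL})/\rho$. The hard instance has $p=(\tfrac12,\tfrac12,0,\dots)$ with probability $\eta=h/\log2$ and is deterministic otherwise.

**The value of lookahead.** With $\ell=1$, ABW is the Gumbel watermark with private randomness for the top token. Theorems 1 and 2 show that lookahead can shorten the text by a factor of at most $O(1/\theta)$ relative to it. This factor is attained. On the coin-flip instance, the sequential watermarks of [16] need order $1/\eta^2$ tokens at fixed small error probabilities, even without edits. Under uniform substitution with $\gamma\le1/2$, ABW needs order $(\eta+\gamma)/\eta^2$, and $\theta$ is of order $\eta+\gamma$.

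**Detection boundaries.** Fix $\alpha$, and let $p=(1-\epsilon,\epsilon,0,\dots)$ with $\rho=n^{-a}$ and $\epsilon=n^{-b}$, where $a,b\in(0,1)$. Li et al. [17] showed that the Gumbel watermark is detectable when $2a+b<1$ and not when $2a+b>1$. Formula (1) gives the boundary for the best watermark, and it depends on the editor.

| Editor | $\theta$ | $D$ | Boundary over all watermarks |
|---|---|---|---|
| Uniform substitution | $\Theta(1)$ | $\Theta(\rho^2\epsilon)$ | $2a+b=1$ |
| Resampling from $P_t$ | $\epsilon$ | $\Theta(\min\{\rho\epsilon,\rho^2\})$ | $a+\max\{a,b\}=1$ |

The second editor is the one assumed in [17]. Against it, in our i.i.d. model, ABW is detectable in a strictly larger region than the Gumbel watermark.

**Coding with side information.** Our problem is a form of coding for a channel whose state is known in advance to the encoder [9], with a constraint on the law of the transmitted text as in steganography [22]. Capacities of such channels are usually expressed as optimizations over an auxiliary variable. Hashing a block so that the receiver need not locate the free symbols is the idea behind wet paper codes [8], and signalling through one change per block goes back to matrix embedding [6]. Our bounds give an explicit finite-length answer for the present channel.

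**Corollary 2.** *Let the editor be aligned, let $k\ge3$, and compute $D$ with $L=k\log2$. Consider schemes that embed a uniformly random $k$-bit message and are distortion-free for each message. The least length at which the message can be recovered from the key and the edited text with probability at least $1/2$ is $\Theta(k/D)$.*

## 4 Autoregressive models

So far the distribution at a position has not depended on earlier tokens. That is harmless for the lower bound, but it makes lookahead unrealistically easy. We now remove this simplification.

Attach a triple $\omega(x)=(p,r,\sigma)$ to every prefix $x$. Token $X_t$ is to be drawn from the model distribution in $\omega(X_{<t})$, and its replacement, if any, is drawn from the editor distribution in the same triple. Let $\Omega_t$ be the collection of triples attached to prefixes of length $t-1$. We assume that $\Omega_1,\dots,\Omega_n$ are independent of one another and of the key, and that every shape has law $\mu$. The labelings and the dependence within each $\Omega_t$ are arbitrary. We call this an *autoregressive model with shape law $\mu$*.

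The anchor $z$ of a block is now the greedy continuation of the text generated so far. The string $z^{t,i}$ follows $z$ before position $t$, takes the token of rank $i$ at position $t$, and then continues greedily to the end of the block.

> **Algorithm 3: ABW sampler with rollouts for block $j$**
>
> **for** position $t=1,\dots,\ell$ of the block **do**
> - **if** the block so far agrees with $z$, choose $X_t$ as in Algorithm 1
> - **else** sample $X_t$ from the model without using the key

The strings $z^{t,i}$ are again distinct, so the sampler is distortion-free for every model. It makes $O(V\ell)$ model calls per token.

**Theorem 4.** *Let the editor be aligned, and suppose that $\gamma\le1/2$ or $\theta\ge1/4$. Then Theorem 2 holds for Algorithm 3 in every autoregressive model with shape law $\mu$, with both constants multiplied by $36$.*

Uniform substitution has $\theta\ge\gamma/2$, so it is covered at every edit rate. The model of Section 1.2 is itself an autoregressive model with shape law $\mu$. Under the conditions of Theorem 4, the length $\Theta(L/D)$ is therefore minimax optimal over this class, for each $\mu$.

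## 5 Conclusion

We determined, up to universal constants, the length of text needed to detect a distortion-free watermark after random rewriting. A maximal inequality with token prices bounds what any sampler can achieve, and ABW attains the bound with blocks of about $1/\theta$ tokens.

Several questions remain. Our upper bounds assume an aligned editor, and the autoregressive version does not cover the case where both $\gamma>1/2$ and $\theta<1/4$. The optimal block length requires knowing $\theta$ up to a constant factor, and we do not know whether one sampler can be optimal at all edit rates at once. Finally, insertions and deletions move the block boundaries, and it would be useful to know the cost of recovering them.

## A Appendix

### Proof of Lemma 1

Let $s=\min\{L,\log(1+w)\}$, a nonincreasing function. Since $\log(1+8x)\le8\log(1+x)$, we have $c_\omega(\sigma_i)\le16\rho\,s(p_i)$. Hence
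$$\mathbb E\sum_{i\ge2}p_ic_\omega(\sigma_i)\le16\rho\,\mathbb E\sum_{i\ge2}\int_0^{p_i}s=16\rho\int ms=16D .$$
We prove the second claim in four steps.

*Step 1: a pointwise bound.* Put $g_i=g(\sigma_i)$, $b_1=0$, and $b_i=2\log(1+8w(p_i))$ for $i\ge2$. Let $\tilde g=\max_i(g_i-b_i)$. Because $g_i-L\le g_1$, replacing $b_i$ by $\min\{L,b_i\}$ does not change this maximum. Thus
$$M_\omega g=\rho\tilde g+\gamma\sum_jr_jg_j .$$

Write $f_i=e^{g_i/2}$ and $\tilde f=e^{\tilde g/2}\ge f_1$. For fixed $\omega$, let an auxiliary pair $(\xi,\tilde\xi)$ equal $(f_1,\tilde f)$ with probability $\rho$ and $(f_j,f_j)$ with probability $\gamma r_j$. Denote its means and variances by $\langle\cdot\rangle$ and $\operatorname{var}$. Set
$$d=\langle\tilde\xi^2\rangle-\langle\xi^2\rangle=\rho\,(e^{\tilde g}-e^{g_1}).$$
Since $\tilde\xi\ge\xi\ge0$, we have $\langle(\tilde\xi-\xi)^2\rangle\le d$. Therefore $\operatorname{var}\xi\le2\operatorname{var}\tilde\xi+2d$. Applying the AM–GM inequality to square roots, as in [2], gives
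$$e^{M_\omega g}=e^{2\langle\log\tilde\xi\rangle}\le\langle\tilde\xi\rangle^2=\langle\tilde\xi^2\rangle-\operatorname{var}\tilde\xi\le\langle\xi^2\rangle-\tfrac12\operatorname{var}\xi+2d . \tag{3}$$

*Step 2: the loss from editing.* Let $Z=\operatorname{avg}e^g$. For $i\ne j$, the pair $(\sigma_i,\sigma_j)$ is a uniform pair of distinct tokens, independent of the shape. Thus $\mathbb E\langle\xi^2\rangle=Z$, and
$$\Delta:=\tfrac12\mathbb E(f_i-f_j)^2=\mathbb E(f_i-f_j)_+^2$$
does not depend on $i\neq j$. Also $\Delta\le\frac12\mathbb E(f_i^2+f_j^2)=Z$.

Let $\pi_j=\rho\mathbf 1\{j=1\}+\gamma r_j$. Then $\operatorname{var}\xi=\frac12\sum_{i\ne j}\pi_i\pi_j(f_i-f_j)^2$, and $\pi_j\le q_j+\rho(1-p_1)$ for every $j$. Consequently
$$\mathbb E\operatorname{var}\xi=\Delta\,\mathbb E\Big(1-\sum_j\pi_j^2\Big)\ge\Delta\,\mathbb E\big(1-\max_j\pi_j\big)\ge\Delta(\theta-\rho\epsilon). \tag{4}$$

*Step 3: the gain from choosing.* For $y\ge0$, the set $S=\{u\in[0,1]:m(u)\le y\}$ is an interval containing $1$. By monotone convergence,
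$$\mathbb E\,\#\{i\ge2:p_i\in S\}=\sup_{u\in S}m(u)\le y .$$
Taking $y=\theta(e^{\tau/2}-1)/(8\rho)$ shows that, for $\tau\ge0$,
$$\rho\,\mathbb E\,\#\{i\ge2:b_i\le\tau\}\le\tfrac\theta8\,(e^{\tau/2}-1).$$
For real numbers $x>x'$ and $b\ge0$ we have $(e^{x-b}-e^{x'})_+=\int_0^{x-x'}e^{x-\tau}\mathbf 1\{b\le\tau\}\,d\tau$. Hence
$$\rho\,\mathbb E\sum_{i\ge2}(e^{x-b_i}-e^{x'})_+\le\frac\theta8\,e^x\int_0^{x-x'}(e^{-\tau/2}-e^{-\tau})\,d\tau=\frac\theta8\,(e^{x/2}-e^{x'/2})^2 .$$
The left side is zero when $x\le x'$.

Now $d\le\rho\sum_{i\ge2}(e^{g_i-b_i}-e^{g_1})_+$. The pairs $(g_i,g_1)$, $i\ge2$, have a common law and are independent of the shape. Averaging the last display over $(x,x')$ drawn from this law gives
$$\mathbb Ed\le\theta\Delta/8 . \tag{5}$$

*Step 4: conclusion.* By (2)–(5),
$$\mathbb Ee^{M_\omega g}\le Z+\Delta\Big(\frac{\rho\epsilon}2-\frac\theta4\Big)=Z+\frac{\Delta\theta}2\int_0^{1/2}(w-1).$$
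Since $L\ge1$ and $x\log(1+x)\ge x^2/(1+x)\ge x-1$, we have $\psi(x)\ge x-1$. The right side is therefore at most $Z+\Delta D/2\le e^{D/2}Z$. ∎

### Proof of Lemma 2

We use the induction familiar from infimum-convolution inequalities [18]. The case $n=1$ is Lemma 1. For $n>1$ and $y\in\mathcal V$, let
$$G(y)=M^{n-1}[g(y,\cdot)],$$
computed with $\omega_{2:n}$. Prices are nonnegative and the string of top tokens has price zero, so $G$ takes values in $[0,L]$.

Condition on the first edited token. For every $x\in\mathcal V^n$,
$$T^ng(x)-\sum_{t\ge2}c_{\omega_t}(x_t)\le\sum_y\big(\rho\mathbf 1\{y=x_1\}+\gamma R_1(y)\big)G(y)=T_{\omega_1}G(x_1).$$
Subtracting $c_{\omega_1}(x_1)$ and maximizing gives $M^ng\le M_{\omega_1}G$. The function $G$ is independent of $\omega_1$. Lemma 1, applied conditionally on $\omega_{2:n}$, and the induction hypothesis for each $g(y,\cdot)$ yield
$$\mathbb Ee^{M^ng}\le e^{D/2}\,\frac1V\sum_y\mathbb Ee^{G(y)}\le e^{nD/2}\operatorname{avg}e^g. \qquad∎$$

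### Proof of Theorem 1

Let $g_\zeta=L\varphi(\zeta,\cdot)$. The level condition gives $\mathbb E\operatorname{avg}e^{g_\zeta}\le1+\alpha e^L=2$. The key is independent of $\omega_{1:n}$, so Lemma 2 and Jensen's inequality give
$$\mathbb EM^ng_\zeta\le\log\mathbb E\exp(M^ng_\zeta)\le nD/2+\log2 .$$
Given $\omega_t$, the token $X_t$ has law $P_t$. Thus $\mathbb Ec_{\omega_t}(X_t)\le16D$ by Lemma 1. By the definition of $M^n$,
$$L\,\mathbb P(\varphi(\zeta,Y)=1)=\mathbb E\,T^ng_\zeta(X)\le\mathbb EM^ng_\zeta+\sum_{t=1}^n\mathbb Ec_{\omega_t}(X_t)\le\log2+17nD. \qquad∎$$

### Proof of Lemma 3

We need two properties of the race. The formula in the first is standard; see for example [7].

**Lemma 5.** *Let $X=\operatorname{race}(P,U)$, let $a=P(x)\in(0,1/2]$, and let $u\in[0,1/2]$. Then*
$$\delta(a,u):=\operatorname{Cov}\big(\mathbf 1\{X=x\},\mathbf 1\{U_x\le u\}\big)=a\big[(1-u)-(1-u)^{1/a}\big]\ge\tfrac16\min\{a,u\}.$$
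*Moreover, $X$ and $U_x$ are independent given $X\ne x$.*

*Proof.* The variables $-\log(1-U_y)/P(y)$ are independent exponentials with rates $P(y)$. Their minimum over $y\ne x$ is exponential with rate $1-a$. This minimum, its location and $U_x$ are mutually independent, which proves the last claim.

It also follows that $\mathbb P(X=x\mid U_x)=(1-U_x)^{1/a-1}$, and integrating gives the formula. Since $1-u\ge1/2$ and $1/a-1\ge1/(2a)$,
$$\delta(a,u)\ge\tfrac a2\big(1-e^{-u/(2a)}\big)\ge\tfrac a2\big(1-e^{-1/2}\big)\min\{1,u/a\}\ge\tfrac16\min\{a,u\}. \qquad∎$$

Set $\delta(0,u)=0$. Since $\mathbb E\sum_{i\ge2}\min\{p_i,u\}=\int_0^um$, Lemma 5 gives
$$\rho\,\mathbb E\sum_{i\ge2}\delta(p_i,u)\ge\frac\theta6\int_0^uw\qquad(u\le1/2). \tag{6}$$

The blocks are independent, so consider one block, with key $K$ and edited tokens $Y$. Conditionally on its triples $\omega_t=(p^t,r^t,\sigma^t)$,
$$\mathbb P(K(Y)\le u)-u=\sum_{y\in\mathcal V^\ell}\operatorname{Cov}\big(\mathbf 1\{Y=y\},\mathbf 1\{K(y)\le u\}\big). \tag{7}$$
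A term vanishes unless the sampler reads $K(y)$, that is, unless $y=z^{t,i}$ for some $t$ and $i\ge2$. That entry is read only at position $t$.

Different positions use independent randomness. Each position $t'\ne t$ shows its top token with probability $q_1^{t'}$. At position $t$ the sampled token is kept with probability $\rho$, and a replacement is independent of the key. The term for $z^{t,i}$ therefore equals
$$\rho\,\delta(p_i^t,u)\prod_{t'\ne t}q_1^{t'} .$$

Alignment gives $\mathbb Eq_1=1-\theta$, and $(1-\theta)^{\ell-1}\ge1-(\ell-1)\theta\ge3/4$. Taking expectations in (7) and using (6),
$$\mathbb P(K(Y)\le u)-u\ge\ell\cdot\frac34\cdot\frac\theta6\int_0^uw=\int_0^u\frac{\ell\theta w}8. \qquad∎$$

### Proof of Lemma 4

*(a)* Write $J=J(v)=\int sv$ and $S=\sum_j\big(s(U_j)-\int s\big)$. For $\lambda\in[0,1]$, comparing power series gives
$$e^{\lambda s}-1-\lambda s\le\tfrac{\lambda^2}2\,s(e^s-1)\le\tfrac{\lambda^2}2\,sv . \tag{8}$$
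For independent uniform pivots this implies $\mathbb Ee^{\lambda S}\le e^{\lambda^2NJ/2}$. With $\lambda=1/2$ we obtain $\mathbb P(S\ge NJ/2)\le e^{-NJ/8}\le\alpha$.

Now suppose $v$ is a signal, and let $\lambda\ge0$. The function $1-e^{-\lambda s}$ is nonnegative, nonincreasing and zero on $(1/2,1]$. Integrate Definition 1 over its level sets, and then use $1-e^{-x}\ge x-x^2/2$, $s\le v$ and $s\le L$. This gives
$$\mathbb E\big[1-e^{-\lambda s(U_j)}\mid U_{<j}\big]\ge\int(1-e^{-\lambda s})(1+v)\ge\lambda\int s+\lambda J-\tfrac{\lambda^2}2(1+L)J .$$
Since $L\ge1$, iterating yields $\mathbb Ee^{-\lambda S}\le\exp(-\lambda NJ+\lambda^2LNJ)$. With $\lambda=1/(4L)$,
$$\mathbb P(S<NJ/2)\le\exp\big(-NJ/(16L)\big). \tag{9}$$
Inequality (9) holds for every signal, and under the hypothesis of (a) its right side is at most $\beta$.

*(b) Level.* We have $\Gamma=\sum_k\Gamma_k$, where
$$\Gamma_k=\sup_{\lambda\ge0}\big\{\lambda N_k-\bar N_k(e^\lambda-1)\big\} \tag{10}$$
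is a nondecreasing function of $N_k$. For independent uniform pivots, $\mathbb Ee^{\lambda N_k}\le\exp(\bar N_k(e^\lambda-1))$. The Chernoff bound then gives $\mathbb P(\Gamma_k\ge\tau)\le e^{-\tau}$ for $\tau>0$, so $\mathbb Ee^{\Gamma_k/2}\le2$.

Multinomial counts are negatively associated. In particular, $\mathbb E\prod_kF_k(N_k)\le\prod_k\mathbb EF_k(N_k)$ for nonnegative nondecreasing functions $F_k$ [13]. Hence $\mathbb Ee^{\Gamma/2}\le2^B$, and Markov's inequality gives level $\alpha$.

*Power.* Let $\tilde v$ be obtained by averaging $v$ over each bin $I_k$. It is nonincreasing, and its primitive linearly interpolates the concave primitive of $v$. So $\tilde v$ is also a signal.

We compare $\tilde J=J(\tilde v)$ with $J$. Let $u_0=2^{-B}\le e^{-L}/N$. For $u_0<u\le1/2$ we have $\tilde v(u)\ge v(2u)$, and therefore
$$\int_{u_0}^{1/2}\psi(\tilde v)\ge\frac12\int_{2u_0}^1\psi(v).$$
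Let $v_0$ be the value of $\tilde v$ on $I_B$. Since $Lx\le\psi(x)+Le^L$ for all $x\ge0$,
$$\frac12\int_0^{2u_0}\psi(v)\le Lu_0v_0\le u_0\psi(v_0)+\frac LN .$$
Together these give $N\tilde J\ge NJ/2-L$. The hypothesis of (b) now implies
$$N\tilde J\ge\max\{16L\log(1/\beta),\ 40L+16\log N\}.$$

Define $\tilde s$ and $\tilde S$ from $\tilde v$ as in (a). By (9), $\tilde S\ge N\tilde J/2$ with probability at least $1-\beta$. In (10), take $\lambda$ to be the value of $\tilde s/2$ on $I_k$. On this event, (8) gives
$$\Gamma\ge\frac{\tilde S}2-N\int\Big(e^{\tilde s/2}-1-\frac{\tilde s}2\Big)\ge\frac{N\tilde J}4-\frac{N\tilde J}8\ge5L+2\log N .$$
The threshold of Algorithm 2 is at most $2L+2(L+\log N+\log2)\le5L+2\log N$. ∎

### Proof of Theorem 2

First, $\ell\theta\le1$. This is clear if $\ell=1$, and otherwise $\ell\le2(\ell-1)<1/(2\theta)$. By (2), either hypothesis then implies $n\ge1/\theta\ge\ell$, so $N\ell\ge n/2$.

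The function $\min\{L,\log(1+x)\}$ is concave and vanishes at zero. Hence $\psi(cx)\ge c^2\psi(x)$ for $c\in[0,1]$. For the signal $v=\ell\theta w/8$ of Lemma 3,
$$NJ(v)\ge\frac{N\ell^2\theta^2}{64}J(w)\ge\frac{n\ell\theta D}{128}.$$
Both claims follow from Lemma 4. ∎

### Proof of Theorem 3

Since $\log2\le L/3$, Theorem 1 shows that power $1/2$ requires $17nD\ge L/6$. This is the lower bound.

For the upper bound, apply Theorem 2(a) with $\beta=1/2$ and $\ell=\lceil1/(4\theta)\rceil$. This gives $n^\star\le\lceil2^{13}(\log2)L/D\rceil$, which is at most $6000L/D$ because $L/D\ge1$. ∎

### Proof of Corollary 1

Let $s_0(u)=\min\{L,\log(1/u)\}$. It is nonincreasing and at least $\log2$ on $(0,1/2]$. Using $p_1\log(1/p_1)\le1-p_1$, we get
$$\epsilon\log2\le h\le\epsilon+\int ms_0\le3\int ms_0 .$$
In particular, $I:=\int ws_0\ge\rho h/(3\theta)$.

Fix $\lambda\in(0,1/2]$. Where $\log(1+w)\ge\lambda s_0$, we have $ws_0\le\psi(w)/\lambda$. Elsewhere, $w\le e^{\lambda s_0}-1\le\lambda s_0u^{-1/2}$. Since $\int u^{-1/2}\log^2(1/u)\,du=16$,
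$$I\le J(w)/\lambda+16\lambda .$$
Taking $\lambda=\min\{1/2,I/32\}$ yields $J(w)\ge\min\{I/4,I^2/64\}$. Thus
$$\frac1D\le\max\Big\{\frac{12}{\rho h},\ \frac{576\,\theta}{(\rho h)^2}\Big\}.$$
The upper bound follows from Theorem 3 and $\theta\le\gamma+\rho\epsilon\le\gamma+2\rho h$.

For the lower bound, take the coin-flip instance with $\eta=h/\log2$ and uniform $r$. Then $m=\eta$ on $(0,1/2]$ and
$$\theta=\rho\eta/2+\gamma(1-1/V)\ge(\rho\eta+\gamma)/2 .$$
Hence $D\le(\rho\eta)^2/(2\theta)\le(\rho\eta)^2/(\rho\eta+\gamma)$, and Theorem 3 applies. ∎

### Proof of Corollary 2

Given a message scheme, append the random message to the key, and report a watermark when the decoder returns that message. This is a distortion-free watermark of level $2^{-k}$ whose power is the probability of correct decoding. Theorem 3 gives the lower bound.

Conversely, give each message an independent ABW key. Apply Theorem 2(a) with level $2^{-k-2}$, $\beta=1/4$ and $\ell=\lceil1/(4\theta)\rceil$. The correct key is detected with probability at least $3/4$. The other keys are independent of the text, so the probability that any of them is detected is at most $1/4$. Passing from level $2^{-k}$ to $2^{-k-2}$ at most doubles $L$ and does not decrease $D$. Length $O(k/D)$ therefore suffices. ∎

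### Proof of Theorem 4

We show that $\ell\theta w/48$ is a signal. The proof of Theorem 2 then applies with its constants multiplied by $(48/8)^2=36$.

Fix a block and condition on all randomness belonging to earlier blocks. For the moment, condition also on the collections $\Omega_t$ of this block. Identity (7) still holds, and only the strings $y=z^{t,i}$ contribute. Write $(p^t,r^t)$ for the shapes along the anchor, and fix such a $y$ with $p_i^t>0$.

For $t'\ne t$, let $a_{t'}$ be the value of $p_1(\rho+\gamma r_1)$ at the prefix $y_{<t'}$. It is the probability that, from this prefix, both the sampled and the edited token are the top token. Define the events
$$A=\{X_{<t}=Y_{<t}=z_{<t}\},\qquad F=\{X_t=y_t\}.$$

The entry $K(y)$ is independent of $(X_{<t},Y_{<t})$, and it is never read if $X_{<t}\ne z_{<t}$. So only $A$ contributes to the term for $y$ in (7). Given $A$ and the indicator of $F$, Lemma 5 shows that $X_t$ is independent of $K(y)$. The rest of the block uses independent randomness. The term for $y$ therefore equals
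$$\mathbb P(A)\,\delta(p_i^t,u)\,\big[\mathbb P(Y=y\mid A,F)-\mathbb P(Y=y\mid A,F^c)\big].$$

We have $\mathbb P(A)=\prod_{t'<t}a_{t'}$. On $F$, the event $Y=y$ occurs if $Y_t=y_t$ and both texts follow $y$ afterwards. On $F^c$, it requires the editor to write $y_t$. The term is thus at least
$$\Big(\prod_{t'<t}a_{t'}\Big)\,\delta(p_i^t,u)\,\Big[(\rho+\gamma r_i^t)\prod_{t'>t}a_{t'}-\gamma r_i^t\Big]. \tag{11}$$
This bound also holds when $p_i^t=0$, since both sides vanish.

If $\theta\ge1/4$, then $\ell=1$ and (11) equals $\rho\,\delta(p_i^t,u)$. The claim follows from (6).

Suppose instead that $\gamma\le1/2$. Alignment gives $\theta=\rho\epsilon+\gamma\,\mathbb E(1-r_1)$, so
$$\bar a:=\mathbb E\big[p_1(\rho+\gamma r_1)\big]\ge1-\epsilon-\gamma\,\mathbb E(1-r_1)\ge1-2\theta .$$
It follows that $\bar a^{\ell-1}\ge1-2\theta(\ell-1)\ge1/2$.

The prefix $y_{<t'}$ is determined by the collections at earlier positions. Its shape therefore has law $\mu$ given those collections, and we may average (11) from the last position backwards. Alignment gives $r_i^t\le1/2$. After averaging over the positions beyond $t$, the bracket in (11) is consequently at least
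$$\tfrac12(\rho+\gamma r_i^t)-\gamma r_i^t=\tfrac12(\rho-\gamma r_i^t)\ge\rho/4 .$$
Averaging over the remaining positions shows that (11) has expectation at least
$$\bar a^{t-1}\,\frac\rho4\,\mathbb E\,\delta(p_i,u)\ge\frac\rho8\,\mathbb E\,\delta(p_i,u).$$
Summing over $t$ and $i\ge2$ and applying (6), we obtain, conditionally on the earlier blocks,
$$\mathbb P(K(Y)\le u)\ge u+\frac{\ell\theta}{48}\int_0^uw\qquad(u\le1/2). \qquad∎$$
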